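# Limit laws for the core and the integrality gap of random Multiple-Choice Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact knapsack algorithms enumerate a small core of variables around the linear optimum. We determine the asymptotic size of this core for random instances of the Multiple-Choice Knapsack Problem. The instances have $k$ independent, identically distributed classes of fixed size, real coefficients with a Lipschitz density on a polytope, and a binding capacity subject to a nondegeneracy condition. The uniform 0–1 Knapsack Problem is a special case.

The number of classes which survive reduction is $(3/\pi^2)\ln^2k$ plus a Gaussian fluctuation of order $\ln^{3/2}k$, with constants independent of the distribution. The scaled integrality gap and the core built by Pisinger's algorithm obey the same law. An optimal solution changes about $(6\ln2/\pi^2)\ln k$ classes. Ordered by reduced cost, the last of these has rank of order $\ln k\ln\ln k$, with a Gumbel law. Ordered by gradient, it has rank of order $\ln^2k$, with a Fréchet law, provided small weight differences have positive density. The results which do not involve gradients extend to any fixed number of binding constraints.

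*Keywords:* Knapsack problem; Core; Integrality gap; Probabilistic analysis

## 1. Introduction

Consider $k$ classes $N_1,\dots,N_k$ of $m$ items each, where item $j\in N_i$ has profit $p_{ij}$ and weight $w_{ij}$. For a capacity $c$, the *Multiple-Choice Knapsack Problem* (MCKP) is

$$
\begin{aligned}
\text{maximize}\quad &\sum_{i=1}^k\sum_{j\in N_i}p_{ij}x_{ij}\\
\text{subject to}\quad&\sum_{i=1}^k\sum_{j\in N_i}w_{ij}x_{ij}\le c,\\
&\sum_{j\in N_i}x_{ij}=1\quad(i=1,\dots,k),\qquad x_{ij}\in\{0,1\}.
\end{aligned}\tag{1}
$$

We allow weights and capacity to be vectors in $\mathbb R^q$; the ordinary problem has $q=1$. The 0–1 Knapsack Problem (KP) arises when $m=2$ and one item of each class is zero. The *integrality gap* is $\Gamma=z_{LP}-z^*$, where $z^*$ is the optimum of (1) and $z_{LP}$ that of its linear relaxation.

Balas and Zemel (1980) observed that an optimal solution of KP agrees with the linear solution outside a short interval of the items, sorted by efficiency. They called this interval the *core*. Pisinger (1995) carried the idea over to MCKP by ordering the classes according to their gradients and expanding the core as needed. His core is minimal among those which follow that order, although he notes that one of smaller cardinality might exist. In most of his experiments a few dozen classes suffice, even for $k=10\,000$.

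Probabilistic analysis has explained the order of magnitude. Lueker (1982) bounded the expected gap of the uniform KP by $O(\ln^2k/k)$. Goldberg and Marchetti-Spaccamela (1984) showed that this order is correct and studied cores defined by reduced costs. Dyer and Frieze (1989) extended the upper bound to several constraints, and Borst et al. (2020, 2022) treated further distributions. Such bounds underlie the analysis of core algorithms by Beier and Vöcking (2004) and of branch-and-bound by Dey, Dubey and Molinaro (2021). Worst-case results for MCKP instead bound the number of changed classes by the range of the integer weights (Pawlewicz, 2026; Vaughn, 2026).

To our knowledge, neither the leading constant nor a limit distribution has been found for the gap or the core, even for the uniform KP. Three questions thus remain. How large is the core? Which classes does the optimum change? Is the gradient order the right one?

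We answer them for the random model of Definition 3. In this model $m$ and $q$ are fixed, the classes are independent with a common Lipschitz density on a polytope, and the constraints are binding and nondegenerate. Put

$$
\theta=\frac{6q}{\pi^2}\ln k,\qquad \tau=\frac{\pi^2\theta^2}{12}=\frac{3q^2}{\pi^2}\ln^2k. \tag{2}
$$

- The number of classes which survive reduction is asymptotically normal, centred at $\tau$ with variance $\zeta(3)\theta^3/4$. The same holds for $\rho k\Gamma$, where $\rho$ is an explicit constant of the model.
- A class with reduced cost $u\theta/(\rho k)$ is changed with frequency $1/(1+e^u)$.
- The $\theta(\ln\theta+z)$ classes of least reduced cost contain all changes with limiting probability $\exp(-e^{-z})$.
- For $q=1$, if small weight differences have positive density, the gradient order needs a number of classes of order $\tau$, with a heavy-tailed limit law.
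- For $q=1$, Pisinger's algorithm enumerates, up to $O(\ln k)$ in probability, as many classes as would survive reduction if $z^*$ were known in advance.

The proofs compare the optimum with a random set of independent changes. This device comes from the theory of integer partitions (Fristedt, 1993; Vershik, 1996), where the Gumbel law goes back to Erdős and Lehner (1941). Poisson statistics for the best solutions of a random subset problem are known for number partitioning (Borgs et al., 2009). Here we obtain them from the rare changes of high reduced cost. Almost every good solution contains some of these, while two good solutions seldom share one.

Section 2 gives the definitions and the model, and Section 3 describes the classes close to the linear solution. Section 4 counts the good solutions, and Section 5 finds the best of them. Section 6 contains the main theorems, which Section 7 applies to the usual data instances.

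## 2. Fundamental properties

**Definition 1.** Given a multiplier $\lambda\in\mathbb R^q$, let $b_i$ be an item maximizing $p_{ij}-\lambda\cdot w_{ij}$ in $N_i$. Ties go to the smaller first weight coordinate. Every other item $j\in N_i$ defines a *move* $e$, with *size* and *loss*

$$
d_e=w_{ij}-w_{ib_i},\qquad \ell_e=\lambda\cdot d_e-(p_{ij}-p_{ib_i})\ge0.
$$

The loss of a class is the least loss of its moves. A move of loss zero is *free*, and its class is *fractional*.

By duality, $z_{LP}$ is the minimum over $\lambda\ge0$ of the convex function

$$
\Psi(\lambda)=\lambda\cdot c+\sum_i\max_j\,(p_{ij}-\lambda\cdot w_{ij}).
$$

Unless stated otherwise, moves refer to a minimizer $\lambda$. Put $r=c-\sum_iw_{ib_i}$, and write $d(S)$ and $\ell(S)$ for sums over a set $S$. A choice of one item per class corresponds to a set $S$ of moves from distinct classes. It is feasible when $d(S)\le r$, and its profit is

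$$
z_{LP}-\ell(S)-\lambda\cdot(r-d(S)). \tag{3}
$$

Let $S^*$ be the optimal set. Given a solution of profit $z$, the usual reduction deletes every move with $\ell_e\ge z_{LP}-z$.

**Definition 2.** The number of classes with loss below $\Gamma$ is denoted $n_{\rm red}$. These are the classes which reduction cannot remove, whatever solution is known. The least $n$ such that the $n$ classes of smallest loss contain $S^*$ is denoted $n_{\rm loss}$.

For $q=1$, the *gradients* of a class are

$$
\lambda_i^+=\lambda-\min_{d_e>0}\frac{\ell_e}{d_e},\qquad 
\lambda_i^-=\lambda+\min_{d_e<0}\frac{\ell_e}{|d_e|},
$$

where $e$ runs over its moves. If no such move exists, the values are $0$ and $\infty$, respectively. The list $L^+$ orders the nonfractional classes by decreasing $\lambda_i^+$, and $L^-$ orders them by increasing $\lambda_i^-$. Let $n^+$ (resp. $n^-$) be the length of the shortest initial part of $L^+$ (resp. $L^-$) containing all nonfree moves of $S^*$ of positive (resp. negative) size.

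**Definition 3.** A *regular model* has fixed $m\ge2$ and $q\ge1$, and independent, identically distributed classes. The first item of every class may be fixed at zero. The other coefficients of a class have a joint density which is Lipschitz on a bounded convex polytope $P$ in the nonnegative orthant and vanishes outside $P$.

The capacity is $c=\sum_ic_i$. Either $c_i=\kappa$ is a fixed positive vector, or $c_i=\frac12(\min_jw_{ij}+\max_jw_{ij})$ in each coordinate (the *midpoint rule*).

Put $X_i(\lambda)=w_{ib_i}-c_i$. We require a multiplier $\lambda_0$, with all entries positive, such that:

- **(R1)** $\mathbb E X_1(\lambda_0)=0$.
- **(R2)** No facet of $P$ lies in a hyperplane $H_{bj}=\{p_j-p_b=\lambda_0\cdot(w_j-w_b)\}$, $b\ne j$.
- **(R3)** $\rho=\lim_{t\downarrow0}t^{-1}\Pr[N_1\text{ has loss at most }t\text{ at }\lambda_0]$ is positive.

All limits below are for $k\to\infty$ in a fixed regular model. "With high probability" (w.h.p.) means with probability tending to one, and $O_P$, $o_P$ denote orders in probability. The letter $C$ denotes large constants independent of $k$. W.h.p. the instance will be feasible with unique $\lambda$ and $S^*$; otherwise the quantities above may be defined arbitrarily.

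**Proposition 1.** *For fixed $\lambda$ near $\lambda_0$, the probability that a class has two (resp. three) items whose values $p-\lambda\cdot w$ lie within $t$ of each other is $O(t)$ (resp. $O(t^2)$). The limit in (R3) exists. The pairs $(\ell_e,d_e)$ of a class have an intensity $\nu_\lambda(\ell,\xi)$ satisfying, for small $\ell$,*

$$
\int|\nu_\lambda(\ell,\xi)-\rho h(\xi)|\,d\xi\le C(|\lambda-\lambda_0|+\ell), \tag{4}
$$

*where $h$ is a bounded probability density of bounded support with $h(\xi)=h(-\xi)$.*

**Proof.** The first claim holds because the coefficients have a bounded density on a bounded set.

For an ordered pair $(b,j)$, use the loss and size of the move from $b$ to $j$ as coordinates in place of item $j$, or in place of item $b$ if $j$ is the fixed item. The Jacobian is one. Multiply the density by the indicator that $b$ beats all items other than $j$, integrate over the remaining coordinates, and sum over $(b,j)$. This gives $\nu_\lambda$, which is bounded and has bounded support.

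Put $\delta=|\lambda-\lambda_0|+\ell$. Replacing $(\lambda,\ell)$ by $(\lambda_0,0)$ shifts the point of evaluation by $O(\delta)$ onto $H_{bj}$. The integrand changes by $O(\delta)$ unless this point is within $O(\delta)$ of a facet hyperplane of $P$ or of another $H_{bj'}$. These hyperplanes all differ from $H_{bj}$, so the exceptional points have measure $O(\delta)$ in $H_{bj}$.

This proves (4) with $\nu_{\lambda_0}(0,\cdot)$ in place of $\rho h$. By the first claim, the integral of that function is the limit in (R3). Exchanging $b$ and $j$ gives the symmetry. □

## 3. The classes near the linear solution

Define the *scaled loss* $y_e=\rho k\ell_e$, and call a move *cheap* if $y_e\le\theta^3$. By (3), the scaled gap $T=\rho k\Gamma$ is the minimum of

$$
V(S)=\begin{cases}y(S)+\rho k\,\lambda\cdot(r-d(S))&\text{if }d(S)\le r,\\ \infty&\text{otherwise.}\end{cases}
$$

The multiplier depends on all the classes. The next result shows that this dependence has a negligible effect on the cheap moves.

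**Proposition 2.** *Up to an error $o(1)$ in total variation, the following hold.*

1. *The minimizer $\lambda$ is unique and tends to $\lambda_0$. There are exactly $q$ free moves, and no class has two cheap moves.*
2. *We have $|r|\le C$. The point $r$ and the $2^q$ subset sums of the free sizes are at mutual distances greater than $k^{-1/2}$.*
3. *The pairs $(y_e,d_e)$ of the nonfree cheap moves form a Poisson process of intensity $dy\,h(\xi)d\xi$ on $[0,\theta^3]\times\mathbb R^q$. This process is independent of $\lambda$, $r$ and the free sizes.*

**Proof.** Let $\varepsilon=k^{-1/2}\ln k$, and let $\mathcal B$ be the ball of radius $\varepsilon$ about $\lambda_0$. In Steps 1–3 we add to the capacity an independent vector $U$, uniform on $[-1/\varepsilon,1/\varepsilon]^q$.

*Step 1. Locate the multiplier.* For $|\delta|=\varepsilon$, class $i$ contributes

$$
-\delta\cdot X_i(\lambda_0)+\max_e\,(-\ell_e-\delta\cdot d_e)_+
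$$

to $\Psi(\lambda_0+\delta)-\Psi(\lambda_0)$, where the moves are taken at $\lambda_0$. This term is $O(\varepsilon)$. Bounding the maximum below by the average and using (R1) and (4), we see that its mean is at least $\varepsilon^2/C$. The additional term $\delta\cdot U$ is $O(1)$.

By Hoeffding's inequality, the difference is at least $\ln^2k/C$ except with probability $\exp(-\ln^2k/C)$. Since $\Psi$ is $O(k)$-Lipschitz, a net of polynomial size extends this to the whole boundary of $\mathcal B$. By convexity, w.h.p. all minimizers lie inside $\mathcal B$.

*Step 2. Exclude degenerate bases.* A point of $\mathcal B$ is a minimizer exactly when the capacity lies in the sum, over all classes, of the convex hulls of the weights of the maximizing items. Almost surely $U$ avoids the finitely many such sums of dimension below $q$. Every minimizer therefore solves $q$ independent tie equations, which we call a *basis*. The set of minimizers is finite and convex, hence a single point.

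The profits have a density given the weights, so almost surely no multiplier has more than $q$ free moves.

Call two items of a class *close* if their values $p-\lambda_0\cdot w$ differ by at most $C\varepsilon$. Call a class *crowded* if it has three mutually close items. For suitable $C$, every tie in $\mathcal B$ is between close items, and every class with two cheap moves at a point of $\mathcal B$ is crowded. By Proposition 1, w.h.p. there are at most $k\varepsilon\ln k$ close pairs and $k\varepsilon^2\ln k$ crowded classes.

Given the classes, a particular basis is optimal only if $U$ falls in a set of bounded volume. This has probability $O(\varepsilon^q)$. Hence the optimal basis involves a crowded class with probability at most

$$
C\varepsilon^q\,(k\varepsilon^2\ln k)(k\varepsilon\ln k)^{q-1}=C\varepsilon\ln^{3q}k=o(1).
$$

For the other bases, optimality means that $r$ lies in the parallelepiped spanned by the free sizes. If two of its vertices are within $k^{-1/2}$, its volume is $O(k^{-1/2})$. The points within $k^{-1/2}$ of a vertex also have volume $O(k^{-1/2})$. The same count shows that claim 2 fails with probability $O(k^{-1/2}\ln^{3q}k)$.

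*Step 3. Separate the cheap moves.* Fix a choice $\beta$ of $q$ pairs of item indices in distinct classes. Let $A_\beta$ be the event that $\beta$ is the optimal basis, its multiplier is in $\mathcal B$, its classes are not crowded, and claim 2 holds. These events are disjoint and have total probability $1-o(1)$.

Condition on the $q$ classes of $\beta$. This fixes $\lambda$, which we may assume lies in $\mathcal B$, and $A_\beta$ now depends only on $r$.

Generate each remaining class in two stages. First draw a class conditioned to have no cheap move. Then, with the appropriate probability, replace it by an independent class conditioned to have a cheap move. Let $M$ be the number of replacements and $D$ the change they cause in $\sum_iX_i(\lambda)$. Then $r=U-\sum_iX_i(\lambda)$ is a function of $U-D$ and the classes before replacement.

If $M\le2\theta^3$, then $\|D\|_\infty\le C_1\theta^3$ for a constant $C_1$. Put

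$$
A'_\beta=A_\beta\cap\{M\le2\theta^3\}\cap\{\|U-D\|_\infty\le1/\varepsilon-C_1\theta^3\}.
$$

On this smaller cube, $U-D$ has the same constant density whatever the classes and replacements are. Thus, given $A'_\beta$, the classes of $\beta$ and $r$, the replacements keep their original law, conditioned only on $M\le2\theta^3$.

The events $A'_\beta$ still have total probability $1-o(1)$. Indeed, $M$ is binomial with mean $(1+o(1))\theta^3$, so $\Pr[M>2\theta^3]\le e^{-\theta^3/C}$ for each of the $k^{O(1)}$ choices of $\beta$. Moreover, $\|U\|_\infty\le1/\varepsilon-2C_1\theta^3$ w.h.p.

By Proposition 1, the cheap moves of one class at a fixed $\lambda\in\mathcal B$ can be coupled with a Poisson process of intensity $k^{-1}dy\,h(\xi)d\xi$, with error $O(\theta^6/k^2+\varepsilon\theta^3/k)$. The errors sum to $o(1)$, and the $q$ omitted classes cost another $O(\theta^3/k)$. This proves the proposition for capacity $c+U$.

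*Step 4. Remove $U$.* Call a class *rigid* if its loss at $\lambda_0$ exceeds a small constant. W.h.p. at least half the classes are rigid. Throughout $\mathcal B$, such a class keeps its choice $b_i$ and has no cheap move. The rigid classes therefore affect $r$, and $\Psi$ on $\mathcal B$ up to a constant, only through the sum $Y$ of their vectors $X_i(\lambda_0)$.

For a rigid class, $X_i(\lambda_0)$ has a nonzero absolutely continuous component. Under the midpoint rule it has a density. For $c_i=\kappa$ it has a density on the event that $b_i$ is not the fixed item, and this event has positive probability by (R3).

Normalized sums of independent copies of a bounded vector with such a component converge to a normal law in total variation (Prokhorov's theorem; see Bhattacharya and Ranga Rao, 1976, Section 19). Since $|U|=o(\sqrt k)$, the laws of $Y$ and $Y-U$, given the nonrigid classes, differ by $o(1)$. The instances with and without $U$ can thus be coupled so that w.h.p. they have the same $\lambda$, $r$ and cheap moves. □

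From now on we use the description in Proposition 2, and $S$ ranges over all sets of cheap moves. We shall find that the minimum of $V$ is then $O(\theta^2)$ w.h.p. It therefore equals $T$, since any other move alone costs more than $\theta^3$.

## 4. Counting good solutions

Put $f(u)=1/(1+e^u)$ and $f_e=f(y_e/\theta)$. Let $Q$ be the law of a set containing each cheap move $e$ independently with probability $f_e$. Thus

$$
Q(S)=\frac{e^{-y(S)/\theta}}{Z},\qquad Z=\prod_e(1+e^{-y_e/\theta}).
$$

Let $B$ be the product of the $q$ entries of $\rho k\lambda$, and define

$$
t_0=\theta\Big(\ln B-\ln Z-\frac{q-1}{2}\ln\theta\Big).
$$

We have $\ln B=\pi^2\theta/6+O(1)$, and

$$
\int_0^\infty\ln(1+e^{-u})\,du=\int_0^\infty uf(u)\,du=\frac{\pi^2}{12},\qquad 
\int_0^\infty\ln^2(1+e^{-u})\,du=\frac{\zeta(3)}4.
$$

The central limit theorem for the Poisson sum $\ln Z$ gives

$$
\frac{t_0-\tau}{\theta^{3/2}}\Longrightarrow \mathcal N\big(0,\zeta(3)/4\big). \tag{5}
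$$

Fix a real $s$, put $t=t_0+\theta s$, and call $S$ *good* if $V(S)\le t$. Note that $t\le C\theta^2$. A set is good exactly when $r-d(S)$ lies in a simplex of diameter $O(\theta^2/k)$ and volume

$$
\eta(S)=\frac{(t-y(S))_+^q}{q!\,B}
=e^s\,\theta^{(q+1)/2}\,Q(S)\,\psi\Big(\frac{t-y(S)}\theta\Big). \tag{6}
$$

Here $\psi(u)=u_+^qe^{-u}/q!$ is a continuous probability density bounded by one.

Call a cheap move *inner* if $y_e\le\frac34\theta\ln\theta$, and *outer* otherwise. Let $\mathcal E_0$ consist of $\lambda$, $r$, the free sizes and the losses of all cheap moves. Let $\mathcal E$ contain in addition the sizes of all inner moves. Given $\mathcal E$, the outer sizes are independent with density $h$.

Write $v_e=(y_e/\theta,d_e)$. Means and variances of Poisson sums, together with the symmetry of $h$, give

$$
\begin{gathered}
\sum_{\rm inner}f_ev_e=(\pi^2\theta/12,\,0)+O_P(\sqrt\theta),\qquad 
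\sum_{\rm outer}f_e=(1+o_P(1))\,\theta^{1/4},\\
\sum_{\rm outer}f_e|v_e|=O_P(\theta^{1/4}\ln\theta),\qquad 
\sum_{\rm outer}f_e^2=O_P(\theta^{-1/2}).
\end{gathered}\tag{7}
$$

We need a local limit theorem under $Q$. Its proof follows Stone (1965).

**Proposition 3.** *For each $\theta$, let $W$ be a sum which includes given vectors $v_e\in\mathbb R^n$ independently with probabilities $f_e$. Suppose the measures*

$$
M_\theta=\theta^{-1}\sum_ef_e(1-f_e)\delta_{v_e}
$$

*have bounded third absolute moments and converge weakly to a nonzero finite measure $M$ with a density. Let $\gamma$ be the centred normal density with covariance $\int vv^{\mathsf T}dM$. Then, for every continuous function $\Phi$ of exponential decay, uniformly in $z$,*

$$
\theta^{n/2}\,\mathbb E\,\Phi(z-W)=\gamma\Big(\frac{z-\mathbb EW}{\sqrt\theta}\Big)\int\Phi+o(1).
$$

**Proof.** The characteristic function $\chi$ of $W-\mathbb EW$ satisfies

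$$
|\chi(\omega)|\le\exp\Big(-\theta\int(1-\cos(\omega\cdot v))\,dM_\theta\Big).
$$

For small $\omega$, the integral is at least $|\omega|^2/C$ by the moment assumptions. On compact sets excluding zero it converges uniformly to a positive function. Hence $|\chi(\omega)|\le e^{-\theta|\omega|^2/C}$ on every fixed compact set.

By Lyapunov's theorem, $\chi(\omega/\sqrt\theta)$ tends to the characteristic function of $\gamma$. Fourier inversion and dominated convergence prove the claim when $\Phi$ is integrable and *band-limited*, meaning that its Fourier transform has compact support.

For general $\Phi$, choose an integrable band-limited function $G$ with $G(v)\ge\prod_i(1+v_i^2)^{-1}$. Convolving $\Phi/G$ with a Fejér kernel gives a bounded band-limited function $H$ uniformly within any prescribed $\delta$ of it. Then $(H-\delta)G\le\Phi\le(H+\delta)G$, and we let $\delta\to0$. □

For the inner moves the hypotheses hold in probability, with $dM=f(u)(1-f(u))\,du\,h(\xi)d\xi$ on $u\ge0$. By passing to subsequences, we obtain the conclusion with error $o_P(1)$. The same applies to the loss coordinate alone. Below, $\gamma$ denotes the density for $n=q+1$.

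A set $F$ of nonfree cheap moves is *sparse* if it is determined by $\mathcal E$ and $\sum_{e\in F}f_e=O_P(1)$. Deleting a sparse set does not change $M$. Put

$$
\alpha_F=\prod_{e\in F}(1-f_e),\qquad 
z_0=\theta^{-1/2}\Big((t_0/\theta,0)-\sum_{\rm inner}f_ev_e\Big),\qquad \gamma_0=\gamma(z_0).
$$

By (5) and (7), $z_0=O_P(1)$. Thus both $\gamma_0$ and $\alpha_F$ are bounded away from zero in probability.

Finally, let $\mathcal I$ be the family of sets with at least two outer moves, and put $P_S=\Pr[S\text{ is good}\mid\mathcal E]$.

**Proposition 4.** *Fix $s$.*

1. *W.h.p. every good set belongs to $\mathcal I$.*
2. *For sparse $F$,*
$$\sum_{S\in\mathcal I,\ S\cap F=\emptyset}P_S=\alpha_F\gamma_0e^s+o_P(1).$$
3. *W.h.p., for every outer move $e$,*
$$\sum_{S\in\mathcal I,\ S\ni e}P_S\le Cf_e,\qquad \sum_{S\ni e}\eta(S)\le C\theta^{q/2}f_e.$$

**Proof.** A set of free moves is not good, by claim 2 of Proposition 2. Any other set is good with probability at most $C\eta(S)$ given $\mathcal E_0$, since $h$ is bounded. By (7), w.h.p. the sets outside $\mathcal I$ have $Q$-probability at most $\exp(-\theta^{1/4}/C)$. Summing (6) over them proves claim 1.

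For $S\in\mathcal I$, let $S^\circ$ be $S$ without its two outer moves of largest loss. The sum of the two omitted sizes has density $h_2=h*h$, which is continuous with compact support. Hence

$$
P_S=\eta(S)\,\mathbb E\big[h_2(r-d(S^\circ)-\sigma)\mid\mathcal E\big], \tag{8}
$$

where $\sigma$ is uniform on the simplex belonging to $S$.

Insert (6) in (8), so that a sum over $S$ becomes an expectation under $Q$. Condition on the outer part $S_{\rm out}$ and its remaining sizes, and let $W$ be the sum of $v_e$ over the inner part. If $\sigma$ is dropped, the conditional expectation is

$$
e^s\theta^{(q+1)/2}\,\mathbb E\,\Phi(z-W), \tag{9}
$$

where

$$
\Phi(u,\xi)=\psi(u)h_2(\xi),\qquad 
z=\Big(\frac{t-y(S_{\rm out})}{\theta},\ r-d(S^\circ_{\rm out})\Big).
$$

Dropping $\sigma$ changes $\Phi$ by at most $o(1)\psi(u)\mathbf 1_{|\xi|\le C}$. By Proposition 3, this changes (9) by $o_P(1)$, and w.h.p. (9) is at most $C$, uniformly in $z$.

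The first bound of claim 3 follows, because $Q(e\in S)=f_e$. The second follows in the same way from (6) and Proposition 3 with $n=1$.

For claim 2, the event $S\cap F=\emptyset$ has $Q$-probability $\alpha_F$. Given this event, the moves outside $F$ remain independent, and $S\in\mathcal I$ with probability $1-o_P(1)$. Deleting $F$ changes $\mathbb EW$ by $O_P(\ln\theta)$, and by (7) the outer part contributes $o_P(\sqrt\theta)$ to $z$. Therefore

$$
(z-\mathbb EW)/\sqrt\theta=z_0+o_P(1).
$$

Since $\int\Phi=1$ and $\gamma$ is bounded and uniformly continuous, the average of (9) is $e^s\gamma_0+o_P(1)$. □

## 5. Finding the optimal set

For a sparse set $F$, let $T_F$ be the minimum of $V$ over the sets which avoid $F$. In particular, $T_\emptyset=T$.

**Proposition 5.** *For sparse $F$,*

$$
T_F=t_0+O_P(\theta),\qquad \Pr[S^*\cap F=\emptyset]=\mathbb E\,\alpha_F+o(1).
$$

**Proof.** We use the following theorem of Arratia, Goldstein and Gordon (1989). Suppose each event $A_i$ of a finite family is independent of the collection of events outside a neighbourhood $J_i\ni i$. Then the probability that no event occurs differs from $\exp(-\sum_i\Pr A_i)$ by at most $\Delta_1+\Delta_2$, where

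$$
\Delta_1=\sum_i\sum_{j\in J_i}\Pr A_i\Pr A_j,\qquad 
\Delta_2=\sum_i\sum_{j\in J_i\setminus\{i\}}\Pr(A_i\cap A_j).
$$

Apply this, given $\mathcal E$, to the events that $S\in\mathcal I$ is good. Two sets are neighbours if they share an outer move. Proposition 4 and (7) give

$$
\Delta_1\le C\sum_{\rm outer}f_e^2=o_P(1).
$$

To bound $\Delta_2$, take its expectation given $\mathcal E_0$, so that all nonfree sizes are independent. There are three kinds of pairs $S\ne S'$.

First, the sets may differ only in free moves. They cannot both be good, by claim 2 of Proposition 2.

Second, each of $S\setminus S'$ and $S'\setminus S$ may contain at least $\theta/50$ nonfree moves. A sum of $j$ independent vectors of density $h$ has density at most $Cj^{-q/2}$ (Bhattacharya and Ranga Rao, 1976, Section 19). Both sets are therefore good with probability at most $C\theta^{-q}\eta(S)\eta(S')$. By Proposition 4, the neighbouring pairs of this kind contribute at most

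$$
C\theta^{-q}\sum_{e\ \rm outer}\Big(\sum_{S\ni e}\eta(S)\Big)^2\le C\sum_{\rm outer}f_e^2=o_P(1).
$$

Third, consider all remaining pairs. One of the two sets has a nonfree move which the other lacks. Revealing its size last shows that both are good with probability at most $C\eta(S)\eta(S')$. W.h.p. at least $\theta/2$ nonfree moves have $y_e\le\theta$, and each of them has $f_e(1-f_e)>1/6$. By Chernoff's bound, the remaining pairs have $Q\otimes Q$-probability at most $e^{-\theta/C}$. By (6) they contribute at most $C\theta^{q+1}e^{-\theta/C}$.

Thus $\Delta_2=o_P(1)$. Both estimates remain valid if the threshold $t$ is lowered for some of the sets.

Let $T'_F$ be the minimum of $V$ over the sets which meet $F$. Use the threshold $t_0+\theta s_1$ for sets avoiding $F$, and $t_0+\theta s_2$ for the others. Proposition 4, applied to $F$ and to $\emptyset$, gives

$$
\begin{aligned}
&\Pr[T_F>t_0+\theta s_1,\ T'_F>t_0+\theta s_2]\\
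&\qquad=\mathbb E\exp\big(-\gamma_0\alpha_Fe^{s_1}-\gamma_0(1-\alpha_F)e^{s_2}\big)+o(1).
\end{aligned}
$$

Pass to a subsequence on which $(\gamma_0,\alpha_F)$ converges in law to some $(\bar\gamma,\bar\alpha)$. Both limits are almost surely positive. The pair $e^{(T_F-t_0)/\theta}$, $e^{(T'_F-t_0)/\theta}$ then converges to a mixture of independent exponential variables with rates $\bar\gamma\bar\alpha$ and $\bar\gamma(1-\bar\alpha)$. Rate zero stands for the value $\infty$.

The first variable is positive and finite, ties have probability zero, and the first is the smaller with probability $\mathbb E\bar\alpha$. Every subsequence has a further subsequence of this kind, so both claims follow. □

When $F$ consists of the nonfree cheap moves whose pairs $(y_e,d_e)$ lie in a deterministic region $R$, the product formula for Poisson processes gives

$$
\mathbb E\,\alpha_F=\exp\Big(-\iint_Rf(y/\theta)h(\xi)\,dy\,d\xi\Big). \tag{10}
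$$

Such a set is sparse whenever this integral is bounded.

## 6. Main results

**Theorem 1.** *In every regular model, with $\theta$ and $\tau$ given by (2), the following hold.*

**(a)** *The gap and the number of irreducible classes satisfy*

$$
\frac{\rho k\Gamma-\tau}{\theta^{3/2}}\Longrightarrow\mathcal N\Big(0,\frac{\zeta(3)}4\Big),\qquad n_{\rm red}=\rho k\Gamma+O_P(\ln k).
$$

**(b)** *In probability, $|S^*|/\theta\to\ln2$, and for every bounded Borel set $A\subset[0,\infty)\times\mathbb R^q$,*

$$
\frac{\#\{e\in S^*:(y_e/\theta,d_e)\in A\}}{\theta}\longrightarrow\iint_A\frac{h(\xi)}{1+e^u}\,du\,d\xi.
$$

**(c)** *For every real $z$,*

$$
\Pr[n_{\rm loss}\le\theta(\ln\theta+z)]\longrightarrow\exp(-e^{-z}).
$$

**(d)** *The number of choices of one item per class with total loss at most $\Gamma$, divided by $k^q(\ln k)^{-q/2}$, is bounded away from zero and infinity in probability.*

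**Proof.** (a) Proposition 5 with $F=\emptyset$ gives $T=t_0+O_P(\theta)$, so the first claim follows from (5). The positive scaled losses form a Poisson process of rate one. By Kolmogorov's maximal inequality, for $1\le x\le\theta^3$,

$$
\sup_{y\le x}\big|\#\{e:y_e\le y\}-y\big|=O_P(\sqrt x). \tag{11}
$$

Taking $x=2\tau$ proves the second claim.

(b) For large $k$, every move with $v_e\in A$ is inner. Thus the number of such moves in $S$ is determined by $S$ and $\mathcal E$, and so is $|S|$. Under $Q$, each count is a sum of independent indicators. Its mean, divided by $\theta$, converges in probability to the stated limit.

For fixed $\delta>0$, the sets whose count deviates from the mean by more than $\delta\theta$ have $Q$-probability at most $e^{-\theta/C}$ w.h.p. Since $P_S\le C\eta(S)$ on $\mathcal I$, formula (6) and Proposition 4 show that w.h.p. none of them is good. By Proposition 5, $S^*$ is good with probability arbitrarily close to one when $s$ is large.

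(c) Let $F$ consist of the cheap moves with $y_e>\theta(\ln\theta+z)$. The integral in (10) tends to $e^{-z}$. Proposition 5 therefore gives the stated law for $\max_{e\in S^*}y_e$. By (11) with $x=2\theta\ln\theta$, this maximum differs from $n_{\rm loss}$ by $o_P(\theta)$.

(d) For $t=t_0+\theta s$ and $u=(t-y(S))/\theta$,

$$
\#\{S:y(S)\le t\}=e^sB\,\theta^{-(q-1)/2}\,\mathbb E_Q[e^{-u}\mathbf 1_{u\ge0}].
$$

Bound $e^{-u}\mathbf 1_{u\ge0}$ above and below by continuous functions of exponential decay and positive integral. Proposition 3 with $n=1$, together with (5) and (7), shows that the expectation has exact order $\theta^{-1/2}$ in probability. Since $B$ has order $k^q$, the claim follows from monotonicity in $t$ and $T=t_0+O_P(\theta)$. □

### 6.1. The gradient order

In the rest of this section $q=1$. Put

$$
g_e=\frac{y_e}{|d_e|},\qquad \mu=\int_0^\infty\xi h(\xi)\,d\xi,
$$

and let $C_0$ bound all $|d_e|$.

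A move which is not cheap has $g_e>\theta^3/C_0$. Up to that level, the scaled gradient distances $\rho k|\lambda_i^\pm-\lambda|$ are therefore exactly the values $g_e$ of the nonfree cheap moves of the corresponding sign. In each list they form a Poisson process of rate $\mu$.

**Proposition 6.** *For fixed $s$ and $\delta>0$, w.h.p. no good set contains an outer move with $g_e>\delta\theta^2$. The inner moves with $g_e>\delta\theta^2$ form a sparse set.*

**Proof.** Given $\mathcal E_0$, the event $g_e>\delta\theta^2$ has probability at most $Cy_e/\theta^2$. This bounds the integral in (10) and proves the second claim.

A set in $\mathcal I$ containing the outer move $e$ has another outer move. It is thus good with probability at most $C\eta(S)$, even given $d_e$. By Proposition 4 and (7), the conditional expected number of offending sets in $\mathcal I$ is at most

$$
C\sum_{\rm outer}\frac{y_e}{\theta^2}\,\theta^{1/2}f_e=O_P(\theta^{-1/4}\ln\theta).
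$$

W.h.p. there are no good sets outside $\mathcal I$. □

**Theorem 2.** *Consider a regular model with $q=1$ in which $h(\xi)\to h_0>0$ as $\xi\downarrow0$. For all $u,u'>0$,*

$$
\Pr[n^+\le u\tau,\ n^-\le u'\tau]\longrightarrow\exp\Big(-h_0\mu\Big(\frac1u+\frac1{u'}\Big)\Big).
$$

**Proof.** Let $F$ consist of the inner moves with $d_e>0$ and $g_e>u\tau/\mu$, together with those with $d_e<0$ and $g_e>u'\tau/\mu$. The positive sizes contribute

$$
(h_0+o(1))\int_0^{\frac34\theta\ln\theta}f(y/\theta)\,\frac{\mu y}{u\tau}\,dy\longrightarrow\frac{h_0\mu}{u}
$$

to the integral in (10). The negative sizes likewise contribute $h_0\mu/u'$.

Propositions 5 and 6 give the stated joint law for the largest values of $\mu g_e$ among the positive and the negative moves of $S^*$. By the law of large numbers for the two Poisson processes, these values are $(1+o_P(1))n^+$ and $(1+o_P(1))n^-$. □

Suppose a fixed core is to contain the optimum with limiting probability $1-\delta$, for small $\delta$. In order of loss it needs about $\theta(\ln\theta+\ln(1/\delta))$ classes. Under the hypothesis of Theorem 2, the gradient order needs a number of order $\theta^2/\delta$. The difference comes from changes of very small size, which can have a modest loss and a remote gradient.

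### 6.2. Minimality

We finally consider Algorithm 3 of Pisinger (1995). For real data, its tests "upper bound $<z+1$" become "upper bound $\le z$".

The algorithm starts from the fractional class and reads $L^-$ and $L^+$ alternately. A class met for the first time enters the core exactly when its loss is below $z_{LP}-z$, where $z$ is the best profit found so far. The core is enumerated by dynamic programming, and states are discarded by dominance and by a bound based on the next gradients. The algorithm stops when no state is left. Let $n_{\rm alg}$ be the final number of classes in the core.

Two facts hold as long as the next gradient in $L^+$ is positive.

- The reductions discard only dominated states and choices which cannot improve $z$. Hence $z$ is the best profit obtainable by changing the fractional class and the classes read so far.
- The algorithm does not stop. The best feasible state almost surely leaves some capacity unused. Its bound is $z$ plus this capacity times the next gradient, and so exceeds $z$.

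**Theorem 3.** *In every regular model with $q=1$,*

$$
n_{\rm alg}=n_{\rm red}+O_P(\ln k).
$$

*In particular,*

$$
\frac{n_{\rm alg}-(3/\pi^2)\ln^2k}{\ln^{3/2}k}\Longrightarrow\mathcal N\Big(0,\frac{54\,\zeta(3)}{\pi^6}\Big).
$$

**Proof.** For the upper bound, fix a small $\delta>0$. W.h.p. the first $\delta\theta^2$ entries of each list have $g_e\le2\delta\theta^2/\mu$. If $\delta$ is small enough, their scaled losses are below $\tau/2$, and hence w.h.p. below $T$. W.h.p. these entries also include every nonfree move with $g_e\le\delta\theta^2/(2\mu)$.

Let $F$ be the set of inner moves exceeding this last threshold. By Propositions 5 and 6, $T_F=T+O_P(\theta)$, and w.h.p. the set attaining $T_F$ has no outer move exceeding the threshold either. Once these entries have been read, we therefore have $\rho k(z_{LP}-z)\le T_F$.

Consequently every class in the final core has scaled loss below $T_F$. By (11), $n_{\rm alg}\le T+O_P(\theta)$.

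For the lower bound, w.h.p. at least $\mu\theta^3/(2C_0)$ entries of $L^+$ have positive gradient. The algorithm thus reads at least $\mu\theta^3/(3C_0)$ entries of each list. W.h.p. these include all nonfree moves with $g_e\le\theta^3/(4C_0)$.

Every class read which has loss below $\Gamma$ enters the core. A move with $y_e\le2\tau$ and $g_e>\theta^3/(4C_0)$ has $|d_e|\le C/\theta$, so the expected number of such moves is $O(\theta)$. Hence $n_{\rm alg}\ge n_{\rm red}-O_P(\theta)$. Theorem 1(a) completes the proof. □

## 7. Standard data instances

For $q=1$, the function $\mathbb EX_1(\lambda)$ is continuous. Condition (R1) therefore holds whenever $\mathbb Ec_1$ lies strictly between the mean weight of the lightest item and that of the most profitable item. This covers the following real-valued families.

- *Uniform 0–1 instances.* Weights and profits are uniform on $[0,1]$, and $c=\kappa k$ with $0<\kappa<1/2$, or $c$ is half the total weight. Then $\rho=2\min(1,1/\lambda_0)$ and $h$ is uniform, so $h_0\mu=1/8$.
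- *Uncorrelated and weakly correlated classes.* The items are independent and uniform on a square, or on a convex polygonal band of fixed width, and $\kappa$ lies in the range above.
- *Sorted classes.* Uniform weights and profits are sorted separately and then paired, as in the SZ instances of Pisinger (1995). The capacity follows the midpoint rule.

In each case (R2) is immediate from the form of the facets. Two best items can tie at any positive multiplier while being arbitrarily close to each other, which gives $\rho>0$ and $h_0>0$.

By symmetry, the uniform 0–1 model with $q$ equal capacities $\kappa k$, $0<\kappa<1/2$, is also regular. Theorem 1 thus gives the leading constant of the gap for these instances of the problem of Dyer and Frieze (1989).

When the capacity of the uniform KP is half the total weight, we have $\lambda_0=3/4$ and $\rho=2$.

**Corollary 1.** *For the uniform KP with $k$ items and capacity half the total weight,*

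$$
\frac{k\Gamma-\frac{3}{2\pi^2}\ln^2k}{\ln^{3/2}k}\Longrightarrow\mathcal N\Big(0,\frac{27\,\zeta(3)}{2\pi^6}\Big).
$$

*The length of the shortest interval in efficiency order which contains all changed items, divided by $\ln^2k$, converges in law to*

$$
\frac{3}{8\pi^2}\Big(\frac1{E_1}+\frac1{E_2}\Big),
$$

*where $E_1$ and $E_2$ are independent exponential variables of mean one.*

Theorem 1(b) also gives, for regular models, the limit of frequency curves such as those in Figs. 3 and 4 of Pisinger (1995). Apply it to the regions $\{(u,\xi):0\le u\le x\xi/\mu,\ \xi\le C_0\}$ and differentiate the limit in $x$. Near position $x\theta$ of $L^+$, and by symmetry of $L^-$, the limiting frequency of a change is

$$
\frac1\mu\int_0^\infty\frac{\xi\,h(\xi)}{1+e^{x\xi/\mu}}\,d\xi.
$$

For $h_0>0$ this decays as $\pi^2h_0\mu/(12x^2)$. In order of loss the decay is exponential.

For $q=1$ and $k=10^2,10^3,10^4$, the leading term $\tau$ is $6.4$, $14.5$ and $25.8$. This is the magnitude of the cores reported by Pisinger for his uncorrelated and sorted instances. The comparison is only an illustration: those experiments use integer data, and terms of order $\ln k$ are not negligible at such sizes.

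Some of his families lie outside our model. Strongly correlated and subset-sum classes have no joint density. Uncorrelated classes with the midpoint rule are at the boundary $\lambda_0=0$, so for them the theorems require a smaller capacity.

## 8. Conclusions

For regular random instances with one constraint, the word "core" covers three different scales. The optimum changes a number of classes of order $\ln k$. These lie among a number of cheapest classes of order $\ln k\ln\ln k$. Reduction leaves about $(3/\pi^2)\ln^2k$ classes, and Pisinger's algorithm attains this number without knowing the optimum. None of the three leading constants depends on the class size or the distribution.

The analysis does not cover class sizes which grow with $k$, or integer coefficients from a small range. In the latter case the search can stop as soon as the remaining gap is below one, and the transition to that regime is open.
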